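\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{maintheorem}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}_d}
\newcommand{\oq}{\overline{q}}
\newcommand{\uq}{\underline{q}}
\newcommand{\oQ}{\overline{Q}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\MaxCut}{MaxCut}

\begin{document}
\title[Phase Diagrams Beyond the Uniqueness Threshold]{Phase Diagrams of the Hardcore Model Beyond the Uniqueness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a graph of maximum degree $d\geq3$ the hardcore model has a unique Gibbs measure whenever the fugacity is at most $\lambda_c(d)=(d-1)^{d-1}/(d-2)^d$. We ask what can happen on one fixed infinite graph as the fugacity runs through the remaining values. We prove that a set of fugacities is the non-uniqueness set of some graph of maximum degree at most $d$ if and only if it is an $F_\sigma$ subset of $(\lambda_c(d),\infty)$. More generally, we characterize the functions with values in $\{1,2,\ldots,\infty\}$ which occur as the number of extremal Gibbs measures. The graphs can be taken connected, bipartite, $d$-regular and of large girth.

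These graphs are not periodic. For $\Z^2$-periodic $d$-regular graphs we show that uniqueness and non-uniqueness can be prescribed on any two disjoint compact subsets of $(\lambda_c(d),\infty)$. The same construction gives a family of finite graphs on which approximate counting is easy at the rational points of the first set and NP-hard at those of the second.

The proof uses a version of Sly's bipartite gadget which works at all fugacities in a compact set at once. Suitably wired, such gadgets simulate a ferromagnetic Ising model whose couplings and fields are arbitrary continuous functions of the fugacity.
\end{abstract}

\maketitle

\section{Introduction}

The hardcore model with fugacity $\lambda>0$ gives each independent set $I$ of a graph the weight $\lambda^{|I|}$. On an infinite graph $\Gamma$ it may have several Gibbs measures, and the extremal ones are its phases. We write $N_\Gamma(\lambda)\in\{1,2,\ldots,\infty\}$ for the number of phases, without distinguishing between infinite cardinalities. Weitz~\cite{Weitz} proved that if $\Gamma$ has maximum degree at most $d$, then $N_\Gamma(\lambda)=1$ for all $\lambda$ up to
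\[
\lambda_c=\lambda_c(d)=\frac{(d-1)^{d-1}}{(d-2)^d},
\]
the uniqueness threshold of the $d$-regular tree. Sly~\cite{Sly} showed that, for a given $\lambda$ slightly above this threshold, graphs of maximum degree $d$ can encode MAX-CUT.

In that reduction the fugacity is fixed first and the graph is designed for it. In this paper we fix the graph and ask how its behaviour can depend on the fugacity. Which functions $N_\Gamma$ are possible? It turns out that Weitz's theorem and a restriction coming from compactness are the only constraints. Recall that a set is $F_\sigma$ if it is a countable union of closed sets.

\begin{maintheorem}\label{t:sets}
Let $d\geq3$ and $A\subset(0,\infty)$. There is a countable graph $\Gamma$ of maximum degree at most $d$ with
\[
\{\lambda:N_\Gamma(\lambda)>1\}=A
\]
if and only if $A$ is an $F_\sigma$ subset of $(\lambda_c(d),\infty)$.
\end{maintheorem}

Thus phases can coexist exactly on a Cantor set, or exactly at the rationals above $\lambda_c$. By Baire's theorem they cannot coexist exactly at the irrationals above $\lambda_c$. Since $\lambda_c(6)<1<\lambda_c(5)$, there is a graph of maximum degree $6$ with coexistence at $\lambda=1$ and nowhere else, and there is none of maximum degree $5$.

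Theorem~\ref{t:sets} follows from a characterization of the whole function $N_\Gamma$. This also shows that nothing is lost by restricting to bipartite graphs which look locally like the regular tree.

\begin{maintheorem}\label{t:number}
Let $d\geq3$ and $f:(0,\infty)\to\{1,2,\ldots,\infty\}$. There is a countable graph $\Gamma$ of maximum degree at most $d$ with $N_\Gamma=f$ if and only if $f=1$ on $(0,\lambda_c(d)]$ and $\{\lambda:f(\lambda)>k\}$ is $F_\sigma$ for every integer $k\geq1$.

In that case, for any $g\geq 3$, the graph can be chosen connected, bipartite and $d$-regular, with girth at least $g$ and with finitely many cycles of each length.
\end{maintheorem}

There are only countably many periodic graphs, so they cannot realize every $F_\sigma$ set. They do satisfy an approximate version of Theorem~\ref{t:sets}, which has a computational counterpart. Let $S$ be a finite graph with four disjoint lists of vertices of equal length. Let $H$ be a simple $4$-regular graph in which the edges at each vertex are numbered from $1$ to $4$. We form $H^S$ by taking a copy of $S$ for each vertex of $H$ and, for each edge of $H$, joining the two corresponding lists entry by entry. In $\Z^2$ we number the edges by direction, so that $(\Z^2)^S$ is periodic.

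\begin{maintheorem}\label{t:periodic}
Let $d,g\geq3$ and let $K_0,K_1$ be disjoint compact subsets of $(\lambda_c(d),\infty)$. There is an $S$ such that every $H^S$ is $d$-regular of girth at least $g$, the graph $(\Z^2)^S$ is connected and bipartite, and the following hold.
\begin{enumerate}
\item If $\lambda\in K_0$ then every $H^S$ has a unique Gibbs measure. If $\lambda$ is also rational, there is an FPRAS which takes a finite $H$ and approximates the partition function $Z_{H^S}(\lambda)$.
\item If $\lambda\in K_1$ then $(\Z^2)^S$ has more than one Gibbs measure. If $\lambda$ is also rational, there is no such FPRAS unless $\mathrm{NP}=\mathrm{RP}$.
\end{enumerate}
\end{maintheorem}

In particular a periodic cubic bipartite graph can lose and regain uniqueness any prescribed number of times within any given interval above $\lambda_c(3)=4$.

\subsection{Background and Previous Results}

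The threshold on the tree was found by Kelly~\cite{Kelly}. For the zero-field ferromagnetic Ising model, correlation inequalities show that on every graph the inverse temperatures with non-uniqueness form a half-line or the empty set. No such principle holds for the hardcore model. Brightwell, H\"aggstr\"om and Winkler~\cite{BHW} constructed graphs, based on decorated regular trees, on which uniqueness is lost and then regained as $\lambda$ grows. Theirs is the closest earlier result to ours. H\"aggstr\"om~\cite{Haggstrom} proved monotonicity for certain lattices, and first-order transitions in the hardcore model were recently studied by Davies, Sandhu and Tan~\cite{DST}. We are not aware of an earlier attempt to determine all possible non-uniqueness sets, with or without a degree bound.

Phase diagrams are known to be very flexible when one may choose the interaction. Examples are KMS states of $C^*$-dynamical systems~\cite{BEK} and continuous potentials on shift spaces~\cite{KQW}. In our setting there is no interaction to choose, and the only freedom lies in an unweighted graph of bounded degree.

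Random bipartite graphs were introduced as gadgets by Dyer, Frieze and Jerrum~\cite{DFJ} and were analysed near $\lambda_c$ by Mossel, Weitz and Wormald~\cite{MWW}. Sly~\cite{Sly} built gadgets with many vertices of degree $d-1$ whose spins are almost independent given the phase. Hardness at all $\lambda>\lambda_c$ was established in~\cite{SS,GSV16}, and the regime $\lambda\downarrow\lambda_c$ was recently quantified in~\cite{JLY}.

We use several ideas from this line of work. Sly and Sun~\cite{SS}, building on~\cite{MMS}, obtained gadgets by deleting edges from symmetric, locally tree-like bipartite graphs. Cai et al.~\cite{Cai} combined Sly's gadget with symmetry breaking to simulate ferromagnetic Ising models with fields on bipartite graphs. Finely adjustable field gadgets appear in~\cite{GSV20}. These constructions are all designed for one value of the parameters at a time.

\subsection{Proof Techniques}

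Each gadget behaves like a single Ising spin. Joining two gadgets by a pair of edges couples their spins with the strength $\beta(\lambda)$ computed in~\cite{Sly}. We first show that one gadget can serve all fugacities in a compact subset of $(\lambda_c,\infty)$. For this we start from a Cayley graph rather than a random graph, so that there are no exceptional vertices which might move with $\lambda$.

The main observation is that $\beta(\lambda)$ determines $\lambda$. A chain of $k$ couplings has strength $\artanh(\tanh^k\beta)$, and integer combinations of these functions approximate every continuous function of $\lambda$. To turn them into external fields we need a spin which prefers one of its two values, and it must be built without violating regularity or bipartiteness. We obtain one from two gadgets and two extra vertices. This lets us approximate any ferromagnetic Ising model which depends continuously on $\lambda$.

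In an infinite graph we make the successive approximations more accurate and valid on larger sets. At each $\lambda>\lambda_c$ the errors are then summable, and the number of phases is preserved exactly. It remains to write down an Ising model with the required number of phases, which is elementary. In the periodic case the errors are not summable, and we control them by building an exact symmetry into $S$.

\subsection{Preliminaries}

A \emph{spin system} consists of countably many variables with finite ranges and a collection of nonnegative \emph{factors}. Each factor involves finitely many variables and each variable occurs in finitely many factors. A Gibbs measure is a probability measure which is carried by the configurations where all factors are positive and which satisfies the DLR equations. These say that the law of any finite set of variables, given the rest, is proportional to the product of the factors involving that set. The hardcore model has variables $\sigma_v\in\{0,1\}$, a factor $\lambda^{\sigma_v}$ for each vertex and a factor $1-\sigma_u\sigma_v$ for each edge.

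Every Gibbs measure is a mixture of extremal ones, and distinct extremal measures are mutually singular~\cite[Chapter 7]{Georgii}. So there are at least $k$ extremal measures if and only if there are $k$ linearly independent Gibbs measures.

We next recall the model on the $d$-regular tree $\T$; see~\cite{Kelly,MWW} and~\cite[Section 1.3]{Sly}. Let
\[
\mathcal T(q)=\frac{\lambda(1-q)^{d-1}}{1+\lambda(1-q)^{d-1}},
\]
and set $\uq_0=0$, $\oq_0=1$, $\uq_{r+1}=\mathcal T(\oq_r)$ and $\oq_{r+1}=\mathcal T(\uq_r)$. Given any spins at depth $r$, the root of the $(d-1)$-ary tree is occupied with probability in $[\uq_r,\oq_r]$. We have $\oq_r\downarrow q^+$ and $\uq_r\uparrow q^-$, where
\begin{equation}\label{e:tree}
\frac{q^\pm}{1-q^\pm}=\lambda(1-q^\mp)^{d-1}.
\end{equation}
For $\lambda\leq\lambda_c$ these equations have no solution with $q^+>q^-$. For $\lambda>\lambda_c$ they have exactly one, given by the limits above.

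For $\lambda>\lambda_c$ there are two corresponding Gibbs measures $\mu_+,\mu_-$ on $\T$, both Markov chains. Under $\mu_s$ an even vertex is occupied with probability
\[
p^s=\frac{q^s(1-q^{-s})}{1-q^+q^-},
\]
and with probability $q^s$ given that a specified neighbour is vacant. For odd vertices $s$ is replaced by $-s$.

Equation~\eqref{e:tree} gives
\begin{equation}\label{e:phi}
\varphi(q^+)=\varphi(q^-),\qquad\text{where }\varphi(q)=q(1-q)^{d-2}.
\end{equation}
Conversely, any solution of~\eqref{e:phi} in $(0,1)^2$ solves~\eqref{e:tree} for one value of $\lambda$. The function $\varphi$ increases up to $\frac1{d-1}$ and then decreases. So for $\lambda>\lambda_c$ we have $q^-<\frac1{d-1}<q^+$, and $q^-$ is a continuous decreasing function of $q^+$. The map $q^+\mapsto\lambda$ is a continuous bijection from $(\frac1{d-1},1)$ to $(\lambda_c,\infty)$, and hence a homeomorphism. Define $\beta=\beta(\lambda)$ and $\theta=\theta(\lambda)$ by
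\begin{equation}\label{e:beta}
e^{2\beta}=\frac{(1-q^+q^-)^2}{(1-(q^+)^2)(1-(q^-)^2)},\qquad \theta=\tanh\beta.
\end{equation}
Then $e^\beta=\cosh(\artanh q^+-\artanh q^-)$, which is strictly increasing in $q^+$. Therefore
\begin{equation}\label{e:inj}
\theta:(\lambda_c,\infty)\to(0,1)\text{ is continuous and injective.}
\end{equation}

We use the following two results.

\begin{theorem}[\cite{Weitz}]\label{t:weitz}
If $\Gamma$ has maximum degree at most $d$ and $\lambda\leq\lambda_c(d)$, then $N_\Gamma(\lambda)=1$.
\end{theorem}

\begin{theorem}[\cite{SS}]\label{t:ss}
Fix $\lambda>\lambda_c(d)$. Along any sequence of finite bipartite $d$-regular graphs whose girth tends to infinity, the expected fraction of occupied vertices tends to $\frac12(p^++p^-)$.
\end{theorem}

The second statement is the derivative in $\log\lambda$ of the Bethe formula for the free energy proved in~\cite{SS}. Differentiating the limit is justified by convexity.

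\subsection{Comments and Open Problems}

Our gadgets come from a compactness argument and we give no bound on their size. Theorem~\ref{t:periodic} makes no claim about fugacities outside $K_0\cup K_1$. In particular we do not know whether a periodic graph can have infinitely many transitions in a bounded interval. It would also be interesting to know whether Theorem~\ref{t:sets} holds for trees or for planar graphs, and what survives of Theorem~\ref{t:periodic} for vertex-transitive graphs of a given degree.

Section~\ref{s:main} proves Theorems~\ref{t:sets} and~\ref{t:number} assuming two results, which are established in Sections~\ref{s:fields} and~\ref{s:gadget}. Section~\ref{s:periodic} proves Theorem~\ref{t:periodic}.

\section{Proof of Theorems~\ref{t:sets} and~\ref{t:number}}\label{s:main}

Throughout, $K$ denotes a nonempty compact subset of $(\lambda_c,\infty)$.

\subsection{Construction of $G$}

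View $\T$ as the Cayley graph of the group $\mathbb G=\langle a_1,\ldots,a_d\mid a_i^2=1\rangle$. This group is residually finite. So for each $n\geq2$ it has a normal subgroup of finite index which consists of words of even length and contains no nontrivial word of length at most $n$. Let $B_n$ be the Cayley graph of the quotient. It is finite, connected, bipartite and $d$-regular, with girth greater than $n$, and $\mathbb G$ acts transitively on it. We call its even side plus and its odd side minus.

The graph $G=G(m,r,n)$ is constructed as follows, for $n$ large compared with $m$ and $r$.
\begin{itemize}
\item Fix $m$ edges $u_i^+u_i^-$ of $\T$ at mutual distance at least $3r$, with each $u_i^+$ even.
\item Delete their images from $B_n$. The images of the $u_i^\pm$ are the plus and minus \emph{ports} of $G$, and $V$ denotes the set of ports.
\end{itemize}
The ports have degree $d-1$ and all other vertices have degree $d$. For a set $V$ of ports and $s=\pm$, let $Q_V^s$ be the product measure under which plus ports are occupied with probability $q^s$ and minus ports with probability $q^{-s}$. Put $\oQ_V=\frac12(Q_V^++Q_V^-)$.

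\begin{theorem}\label{t:gadget}
For every $K$, $m\geq1$, $g\geq3$ and $\eta>0$ there are $r$ and $n$ such that $G$ is connected, has girth at least $g$, has its ports at mutual distance at least $g$, and satisfies
\begin{equation}\label{e:gadget}
\max_{\lambda\in K}\ \max_{\xi\in\{0,1\}^V}\left|\log\frac{\P_{G,\lambda}(\sigma_V=\xi)}{\oQ_V(\xi)}\right|\leq\eta.
\end{equation}
\end{theorem}

We prove this in Section~\ref{s:gadget}.

\subsection{Circuits}

A \emph{circuit} is a plan for joining gadgets. It consists of \emph{nodes}, \emph{junctions} and \emph{wires}. Each node owns finitely many ports, with equally many of each sign. A wire joins a port either to a port of another node or to a junction. Every port meets exactly one wire, and every junction meets exactly $d$. The circuit is \emph{bipartite} if the junctions can be given signs so that each wire joins opposite signs. It is \emph{connected} if the wires connect all its nodes and junctions.

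The \emph{ideal model} of a circuit has a spin $s_x=\pm1$ at each node and a variable $\sigma\in\{0,1\}$ at each port and each junction. Its factors are
\begin{itemize}
\item the measure $Q^{s_x}$ on the ports of each node $x$, regarded as one factor per port;
\item $\lambda^{\sigma_w}$ for each junction $w$;
\item $1-\sigma_u\sigma_v$ for each wire $uv$.
\end{itemize}
For a finite circuit with $k$ distinguished nodes, let $W(\lambda,s)>0$ be the total weight of the configurations in which those nodes have spins $s\in\{\pm1\}^k$.

We call a function $F$ on $K\times\{\pm1\}^k$ \emph{realizable} if for every $\eta>0$ there are a finite bipartite circuit and a function $c(\lambda)$ such that
\begin{equation}\label{e:realize}
|\log W(\lambda,s)-F(\lambda,s)-c(\lambda)|\leq\eta\qquad\text{on }K\times\{\pm1\}^k.
\end{equation}
Circuits can be \emph{glued} by identifying distinguished nodes and pooling their ports. Since $Q^s$ is a product measure, gluing multiplies the weights $W$.

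\begin{proposition}\label{p:realize}
Let $h,J$ be continuous functions on $K$ with $J\geq0$. Then $h(\lambda)s$ and $J(\lambda)st$ are realizable, and the circuits may be taken connected.
\end{proposition}

We prove this in Section~\ref{s:fields}.

\subsection{Reduction to the Ising model}

We need two standard operations on spin systems; compare~\cite[Chapter 7]{Georgii}.

\begin{lemma}\label{l:ops}
Each of the following operations induces a bijection between extremal Gibbs measures.
\begin{enumerate}
\item[(a)] Choose disjoint finite blocks of variables such that no factor involves two blocks. Remove each block, and replace the factors involving it by their product summed over the block.
\item[(b)] Multiply the $i$th factor by $c_ie^{\varepsilon_i}$, where $c_i>0$ is a constant, $\varepsilon_i$ is a function of the same variables, and $\sum_i\|\varepsilon_i\|_\infty<\infty$.
\end{enumerate}
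\end{lemma}

\begin{proof}
(a) Apply the DLR equations to finite unions of blocks. They show that, given the retained variables, the blocks are independent, each with law proportional to the product of its factors. So a Gibbs measure is obtained from its marginal on the retained variables by applying this kernel.

Now consider any measure of that form. Let $\Lambda$ be a finite set of retained variables. Let $\Lambda'$ consist of $\Lambda$ and finitely many blocks, including all those which share a factor with $\Lambda$. The laws of the other blocks do not depend on the variables in $\Lambda$. Hence the DLR equation on $\Lambda'$ is equivalent to the DLR equation of the new system on $\Lambda$. Every finite set lies in some $\Lambda'$, so taking the marginal is an affine bijection between the two sets of Gibbs measures.

(b) The function $\exp(\sum_i\varepsilon_i)$ is bounded above and away from zero. Multiplication by it is a linear bijection between the cones of finite measures satisfying the two sets of DLR equations. It therefore preserves extreme rays.
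\end{proof}

\begin{theorem}\label{t:simulate}
Let $H$ be an infinite, connected, locally finite graph. For its edges and vertices let $J_{xy}\geq0$ and $h_x$ be continuous functions on $(\lambda_c,\infty)$, and let $g\geq3$. There is a connected bipartite $d$-regular graph $\Gamma$, with girth at least $g$ and finitely many cycles of each length, with the following property. For every $\lambda>\lambda_c$, the extremal hardcore Gibbs measures on $\Gamma$ are in bijection with the extremal Gibbs measures of the Ising model on $H$ with factors $e^{J_{xy}(\lambda)s_xs_y}$ and $e^{h_x(\lambda)s_x}$.
\end{theorem}

\begin{proof}
List the functions $J_{xy}s_xs_y$ and $h_xs_x$ as $F_1,F_2,\ldots$ and put $I_i=[\lambda_c+1/i,\lambda_c+i]$. By Proposition~\ref{p:realize} there is a connected bipartite circuit $\mathcal C_i$ whose weight $W_i$ satisfies~\eqref{e:realize} for $F_i$ with $K=I_i$ and $\eta=2^{-i}$. Glue these circuits along the vertices of $H$. Since $H$ is locally finite, the result is a connected bipartite circuit $\mathcal C$.

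Enumerate the nodes of $\mathcal C$. Replace the $j$th by a graph $G_j$ from Theorem~\ref{t:gadget} with the same number of ports, taking $K=I_j$, $\eta=2^{-j}$ and $g+j$ in place of $g$. Turn junctions into vertices and wires into edges. The resulting graph $\Gamma$ is connected, bipartite and $d$-regular. A cycle which meets $G_j$ either lies in $G_j$ or crosses it between two distinct ports, so it has length at least $g+j$. Every cycle meets some $G_j$, and the claims about cycles follow.

Fix $\lambda>\lambda_c$. It lies in all but finitely many of the intervals $I_j$. By Lemma~\ref{l:ops}(a) we may sum out the vertices of each $G_j$ other than its ports $V_j$. This leaves a factor proportional to $\P_{G_j,\lambda}(\sigma_{V_j}=\cdot\,)$, which is strictly positive because no two ports of $G_j$ are adjacent. The logarithm of its ratio to $\oQ_{V_j}$ is thus finite for every $j$, and it is at most $2^{-j}$ in absolute value for large $j$. By (b) we may replace the factor by $\oQ_{V_j}$.

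Up to constants, we now have the ideal model of $\mathcal C$ with the spins $s_x$ summed out. So by (a) we may pass to the ideal model. Next we sum out all ports and junctions, taking as blocks the components of the graph formed by the wires. Then we sum out the undistinguished nodes of each $\mathcal C_i$. This leaves the spins of $H$ with factors $W_i$. A last application of (b) replaces $W_i$ by $e^{F_i}$.
\end{proof}

\subsection{An Ising model with a prescribed number of phases}

\begin{lemma}\label{l:bumps}
Let $A\subset(\lambda_c,\infty)$ be $F_\sigma$. There is a sequence of continuous functions $(\lambda_c,\infty)\to[0,1]$ such that at each $\lambda\in A$ only finitely many are nonzero, and at each $\lambda\notin A$ infinitely many equal $1$.
\end{lemma}

\begin{proof}
Write $A\cup\{\lambda_c\}$ as an increasing union of nonempty closed sets $C_m\subset\mathbb R$. Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $[1,2]$ and equal to $0$ outside $[\frac12,4]$. Take the functions $\chi(2^j\operatorname{dist}(\lambda,C_m))$ for $m\geq1$ and $j\in\Z$. For a given $m$, all of them vanish at $\lambda$ if $\lambda\in C_m$. Otherwise finitely many are nonzero at $\lambda$ and at least one equals $1$.
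\end{proof}

Let $f$ satisfy the conditions of Theorem~\ref{t:number}. Apply Lemma~\ref{l:bumps} to $\{f>\ell\}$ for each $\ell\geq1$. Writing $n=2^{\ell-1}(2i-1)$, let $b_n$ be the $i$th function in the $\ell$th sequence, and put $\ell_n=\ell$. Note that $\ell_n\leq n$.

Let $H$ be the subgraph of $\Z^2$ on $\{(j,n):1\leq j\leq n\}$, with variables $\tau_{j,n}\in\{0,1\}$. We call $(\tau_{j,n})_{j\leq n}$ the $n$th \emph{column}. Consider the system with formal weight $e^{-\mathcal H}$, where
\begin{equation}\label{e:ham}
\begin{split}
\mathcal H&=\sum_{n\geq1}\Big(2n\sum_{j\leq n}|\tau_{j,n}-\tau_{j,n+1}|+6n^2U_n\Big),\\
U_n&=\sum_{j<n}(1-\tau_{j,n})\tau_{j+1,n}+b_n(\lambda)\,\tau_{\ell_n,n}.
\end{split}
\end{equation}
The first term makes neighbouring columns agree. The second favours columns which consist of ones followed by zeros, with fewer than $\ell_n$ ones if $b_n(\lambda)=1$. Since $|\tau-\tau'|=\tau+\tau'-2\tau\tau'$, every quadratic term of $-\mathcal H$ has a positive coefficient. So in the spins $2\tau-1$ this is an Ising model of the kind in Theorem~\ref{t:simulate}.

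\begin{lemma}\label{l:ising}
For every $\lambda>\lambda_c$ the system~\eqref{e:ham} has exactly $f(\lambda)$ extremal Gibbs measures.
\end{lemma}

\begin{proof}
Let $k$ be a positive integer, and suppose first that $f(\lambda)\leq k$. Then there are infinitely many $n$ with $\ell_n=k$ and $b_n(\lambda)=1$. For such $n$, the function $U_n$ vanishes on exactly $k$ columns and is at least $1$ on the others. The terms coupling column $n$ to its neighbours total at most $4n^2$. So under every Gibbs measure
\[
\P(U_n\neq0)\leq2^ne^{4n^2-6n^2}<\tfrac12,
\]
and one of the $k$ columns has probability at least $\frac1{2k}$.

Suppose there were $k+1$ extremal measures. Then some two of them would, for infinitely many $n$, both give probability at least $\frac1{2k}$ to the same value of column $n$. Given that value, the law of the earlier columns is the same under all Gibbs measures. So the restrictions of the two measures to the first $n$ columns are within total variation distance $1-\frac1{2k}$. Letting $n\to\infty$ contradicts their mutual singularity. Hence there are at most $k$ extremal measures.

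Now suppose that $f(\lambda)\geq k$. Then $b_n(\lambda)=0$ for all but finitely many $n$ with $\ell_n<k$. So for $0\leq i<k$ the configuration $\omega^i_{j,n}=\mathbf 1(j\leq i)$ has finite total energy $C=\mathcal H(\omega^i)$. Consider the first $M$ columns with boundary condition $\omega^i$. The partition function is at least $e^{-C}$.

Call $n\leq M$ a \emph{break} if $\tau_{j,n}\neq\tau_{j,n+1}$ for some $j\leq n$. If $n$ is not a break then column $n$ is determined by column $n+1$. All terms of $\mathcal H$ are nonnegative, so the configurations with a given set $D$ of breaks have total weight at most $\prod_{n\in D}2^ne^{-2n}\leq\prod_{n\in D}e^{-n}$. Consequently
\[
\P(n\text{ is a break})\leq e^{C-n}\prod_{m\geq1}(1+e^{-m})\leq e^{C+1-n}.
\]
Column $n$ can differ from that of $\omega^i$ only if there is a break at some $n'\geq n$. This has probability $O(e^{-n})$, uniformly in $M$. A subsequential limit as $M\to\infty$ is therefore a Gibbs measure under which all but finitely many columns agree with $\omega^i$. The $k$ measures obtained in this way are mutually singular, so there are at least $k$ extremal measures.
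\end{proof}

\begin{proof}[Proof of Theorems~\ref{t:sets} and~\ref{t:number}]
Suppose $f$ satisfies the conditions of Theorem~\ref{t:number}, and apply Theorem~\ref{t:simulate} to~\eqref{e:ham}. The resulting graph has $N_\Gamma=f$ on $(\lambda_c,\infty)$ by Lemma~\ref{l:ising}, and on $(0,\lambda_c]$ by Theorem~\ref{t:weitz}.

Conversely, let $\Gamma$ have maximum degree at most $d$. Then $N_\Gamma=1$ on $(0,\lambda_c]$ by Theorem~\ref{t:weitz}. The hardcore conditional probabilities are local and continuous in $\lambda$. So the set of pairs $(\lambda,\mu)$ with $\mu$ a Gibbs measure at fugacity $\lambda$ is closed, where measures carry the weak topology. The space of probability measures is compact. Hence, for cylinder events $E_1,\ldots,E_k$ and an integer $m\geq1$, the set
\[
\big\{\lambda:|\det(\mu_i(E_j))|\geq1/m\text{ for some Gibbs measures }\mu_1,\ldots,\mu_k\text{ at }\lambda\big\}
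\]
is closed in $(0,\infty)$. The union of these countably many sets consists of the $\lambda$ with $k$ linearly independent Gibbs measures. So $\{N_\Gamma\geq k\}$ is $F_\sigma$.

This proves Theorem~\ref{t:number} and the necessity in Theorem~\ref{t:sets}. For the sufficiency in Theorem~\ref{t:sets}, take $f=1+\mathbf 1_A$.
\end{proof}

\section{Fields and couplings}\label{s:fields}

In this section we prove Proposition~\ref{p:realize}. The realizable functions are closed under the following operations:
\begin{itemize}
\item uniform limits, and adding a function of $\lambda$ alone;
\item sums, by gluing;
\item $F(s)\mapsto F(-s)$, by reversing all signs in the circuit;
\item $F(s,t)\mapsto\log\sum_te^{F(s,t)}$, by ceasing to distinguish a node.
\end{itemize}

A \emph{link} between two nodes is a pair of wires, joining a plus port of each node to a minus port of the other. If the nodes have spins $s$ and $t$, the link has weight
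\[
(1-q^sq^{-t})(1-q^{-s}q^t),
\]
which by~\eqref{e:beta} is proportional to $e^{\beta st}$. Joining ports of equal sign instead, as in~\cite{Sly}, gives $e^{-\beta st}$. A path of $k$ links has weight proportional to $1+\theta^kst$, so it realizes $\gamma_kst$, where
\[
\gamma_k=\artanh(\theta^k).
\]

Circuits made of links are invariant under flipping all spins. Junctions allow us to break this symmetry.

\begin{lemma}\label{l:bias}
There is a continuous function $h_0>0$ on $K$ such that $h_0(\lambda)s$ is realizable.
\end{lemma}

\begin{proof}
Take nodes $x,y$, each with $d$ ports of either sign. Wire the minus ports of $x$ to one junction and the plus ports of $y$ to another. Match the plus ports of $x$ with the minus ports of $y$. This circuit is bipartite. By~\eqref{e:tree},
\[
1+\lambda(1-q^t)^d=\frac{1-q^+q^-}{1-q^{-t}}.
\]
So when $x$ and $y$ have spins $s$ and $t$, the weight is
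\begin{align*}
W(s,t)&=\big(1+\lambda(1-q^{-s})^d\big)\,(1-q^sq^{-t})^d\,\big(1+\lambda(1-q^t)^d\big)\\
&=(1-q^+q^-)^2\,\frac{(1-q^sq^{-t})^d}{(1-q^s)(1-q^{-t})}.
\end{align*}
Thus $W(+,+)=W(-,-)$, while
\[
W(s,-s)=(1-q^+q^-)^2\,\psi(q^s),\qquad\psi(q)=(1+q)^d(1-q)^{d-2}.
\]
Differentiating, we find
\[
(\log\varphi)'=\frac{1-(d-1)q}{q(1-q)},\qquad(\log\psi)'=\frac{2q}{1+q}\,(\log\varphi)'.
\]
By~\eqref{e:phi} the integral of $(\log\varphi)'$ over $[q^-,q^+]$ vanishes. Therefore
\[
\log\frac{\psi(q^+)}{\psi(q^-)}=\int_{q^-}^{q^+}\Big(\frac{2q}{1+q}-\frac2d\Big)(\log\varphi)'(q)\,dq<0,
\]
because the two factors in the integrand have opposite signs for all $q\neq\frac1{d-1}$. It follows that $\sum_tW(+,t)<\sum_tW(-,t)$ for every $\lambda>\lambda_c$. Summing out $t$ and reversing signs proves the lemma.
\end{proof}

The rounding step in the next proof is the classical one behind P\'al's theorem on approximation by polynomials with integer coefficients~\cite{Pal}.

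\begin{lemma}\label{l:fields}
For every $h\in C(K)$ the function $h(\lambda)s$ is realizable.
\end{lemma}

\begin{proof}
The $h$ for which $hs$ is realizable form a closed additive subgroup $\mathcal A$ of $C(K)$. By Lemma~\ref{l:bias}, for each positive integer $L$ the function
\[
\log\sum_{t=\pm1}\exp(\gamma_kst+Lh_0t)-Lh_0
\]
is realizable. It converges uniformly to $\gamma_ks$ as $L\to\infty$. Hence $\gamma_k\in\mathcal A$ for all $k$.

Fix $k_0$. By~\eqref{e:inj} and the Stone--Weierstrass theorem, the real span of $\{\theta^k:k\geq k_0\}$ is dense in $C(K)$. M\"obius inversion of the series $\gamma_k=\sum_{j\text{ odd}}\theta^{jk}/j$ gives
\[
\theta^k=\sum_{j\text{ odd}}\frac{\mathsf m(j)}{j}\,\gamma_{jk},
\]
where $\mathsf m$ is the M\"obius function. The convergence is uniform because $\max_K\theta<1$. So the real span of $\{\gamma_k:k\geq k_0\}$ is also dense.

Rounding the coefficients of an element of this span to integers gives an element of $\mathcal A$, at a cost of at most $\sum_{k\geq k_0}\|\gamma_k\|_\infty$. This tends to $0$ as $k_0\to\infty$. Hence $\mathcal A$ is dense, and so $\mathcal A=C(K)$.
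\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:realize}]
Fields are given by Lemma~\ref{l:fields}. For couplings we may assume $J>0$, by taking a limit. Join two nodes with spins $s,t$ to a third by $L$ links each. Put a field $h\in C(K)$ on the third node and sum it out. This realizes
\[
\log\cosh\big(L\beta(s+t)+h\big)=J'st+h'(s+t)+c,
\]
where $J',h',c$ are continuous in $\lambda$ and
\[
e^{4J'}=\frac{\cosh(h+2L\beta)\cosh(h-2L\beta)}{\cosh^2h}=1+\frac{\sinh^2(2L\beta)}{\cosh^2h}.
\]
For large $L$ the equation $\cosh h=\sinh(2L\beta)/\sqrt{e^{4J}-1}$ has a continuous solution $h\geq0$ on $K$. With this choice $J'=J$, and Lemma~\ref{l:fields} lets us cancel the fields $h'$.

To make the circuits connected, add a path of $k$ links between the distinguished nodes when there are two. This changes the error by at most $\|\gamma_k\|_\infty$, which is small for large $k$. Then discard all components with no distinguished node, as they only affect $c(\lambda)$.
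\end{proof}

\section{The measure on the ports}\label{s:gadget}

In this section we prove Theorem~\ref{t:gadget}. Let $\nu_{n,\lambda}$ be the law of the hardcore configuration on $B_n$, pulled back to $\T$ by the covering map. For constant $\lambda_n$ the next lemma is due to Sly and Sun~\cite{SS}, and so is the inequality~\eqref{e:star}. We give the argument in order to allow the fugacity to vary.

\begin{lemma}\label{l:local}
If $\lambda_n\to\lambda>\lambda_c$, then $\nu_{n,\lambda_n}$ converges weakly to the measure $\frac12(\mu_++\mu_-)$ at fugacity $\lambda$.
\end{lemma}

\begin{proof}
Let $\nu$ be a subsequential limit. It is $\mathbb G$-invariant, and it is a Gibbs measure at fugacity $\lambda$ because the girth tends to infinity. By transitivity, each vertex of $B_n$ is occupied with probability equal to the expected density. The expected density is increasing in the fugacity, and by Theorem~\ref{t:ss} it converges pointwise to a continuous function on $(\lambda_c,\infty)$. The convergence is therefore locally uniform, and so
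\begin{equation}\label{e:density}
\nu(\sigma_v=1)=\tfrac12(p^++p^-)\qquad\text{for all }v\in\T.
\end{equation}

Let $\mu$ be an extremal Gibbs measure on $\T$. By tail triviality, the branches at a vertex $v$ are independent given $\sigma_v$, so $\mu$ is a Markov chain. For $u\sim v$ put $z_u=\mu(\sigma_u=0\mid\sigma_v=0)$, which lies in $[1-q^+,1-q^-]$. Let $z$ be the average of these $d$ numbers. The DLR equation at $v$ gives $\mu(\sigma_v=0)=(1+\lambda\prod_uz_u)^{-1}$. Hence
\begin{equation}\label{e:star}
\begin{split}
\E_\mu\Big[\sigma_v+\frac1d\sum_{u\sim v}\sigma_u\Big]&=1-\frac{z}{1+\lambda\prod_uz_u}\\
&\leq1-\frac1{z^{-1}+\lambda z^{d-1}}\leq p^++p^-.
\end{split}
\end{equation}
The first inequality is the AM--GM inequality. For the second, the function $z^{-1}+\lambda z^{d-1}$ is strictly convex, and by~\eqref{e:tree} it equals $(1-p^+-p^-)^{-1}$ at both $z=1-q^+$ and $z=1-q^-$.

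Equality throughout~\eqref{e:star} thus forces all the $z_u$ to equal $1-q^{-s}$ for a single sign $s=s(v)$. In that case $\mu(\sigma_v=1)=p^s$ and $\mu(\sigma_v=1\mid\sigma_u=0)=q^s$. If equality holds at every $v$, it follows that $s(u)=-s(v)$ for all $u\sim v$, and so $\mu\in\{\mu_+,\mu_-\}$.

By~\eqref{e:density}, almost every extremal component of $\nu$ gives equality at every $v$. So $\nu$ is a mixture of $\mu_+$ and $\mu_-$. The element $a_1\in\mathbb G$ preserves $\nu$ and exchanges these two measures, so their weights are equal.
\end{proof}

Let $u^+u^-$ be an edge of $\T$ with $u^+$ even. Deleting it leaves two $(d-1)$-ary trees. Let $X_r^\pm$ be the probability that $u^\pm$ is occupied in its own tree, given the spins $r$ levels below it. We regard $X_r^\pm$ as a function of those spins. These are the posterior probabilities studied in~\cite[Section 4]{Sly}.

\begin{lemma}\label{l:posterior}
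For $s=\pm$ we have $\E_{\mu_s}|X_r^\pm-q^{\pm s}|\to0$ as $r\to\infty$, uniformly in $\lambda\in K$.
\end{lemma}

\begin{proof}
By symmetry take $s=+$. We have $\uq_r\leq X_r^\pm\leq\oq_r$, and by Dini's theorem $\uq_r\to q^-$ and $\oq_r\to q^+$ uniformly on $K$. With the edge present, the conditional probability that $u^+$ is occupied is $\Psi(X_r^+,X_r^-)$, where $\Psi(x,y)=x(1-y)/(1-xy)$. Its mean under $\mu_+$ is $p^+=\Psi(q^+,q^-)$.

On compact subsets of $(0,1)^2$, both $\partial_x\Psi$ and $-\partial_y\Psi$ are bounded below by a positive constant. So there is a $c=c(K)>0$ such that for large $r$,
\[
c\,\E_{\mu_+}\big[(\oq_r-X_r^+)+(X_r^--\uq_r)\big]\leq\Psi(\oq_r,\uq_r)-\Psi(q^+,q^-).
\]
The right side tends to $0$ uniformly on $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:gadget}]
Let $X_i^\pm$ be the variables $X_r^\pm$ of the $i$th chosen edge, and let $\Ber_x(1)=x$ and $\Ber_x(0)=1-x$. Take $n$ large, and fix the spins of all vertices of $B_n$ at distance at least $r$ from the ports. In $G$ the remaining vertices form $2m$ separate trees, so the ports are conditionally independent, with occupation probabilities $X_i^\pm$. Restoring the deleted edges multiplies the total weight of the extensions by $\prod_i(1-X_i^+X_i^-)$. Therefore
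\begin{equation}\label{e:ratio}
\frac{Z_G(\lambda)}{Z_{B_n}(\lambda)}\,\P_{G,\lambda}(\sigma_V=\xi)=\E_{\nu_{n,\lambda}}\prod_{i=1}^m\frac{\Ber_{X_i^+}(\xi_i^+)\,\Ber_{X_i^-}(\xi_i^-)}{1-X_i^+X_i^-}.
\end{equation}

For fixed $r$ the integrand depends on finitely many spins and is continuous in $\lambda$. By Lemma~\ref{l:local} and the compactness of $K$, the right side of~\eqref{e:ratio} converges uniformly on $K$, as $n\to\infty$, to the mean of the integrand under $\frac12(\mu_++\mu_-)$.

Since $X_i^\pm\leq\lambda/(1+\lambda)$, the integrand is Lipschitz in the $X_i^\pm$, uniformly in $r$ and in $\lambda\in K$. By Lemma~\ref{l:posterior}, its mean under $\frac12(\mu_++\mu_-)$ converges uniformly on $K$, as $r\to\infty$, to
\[
(1-q^+q^-)^{-m}\,\oQ_V(\xi).
\]
This is bounded away from zero on $K$. Dividing~\eqref{e:ratio} by its sum over $\xi$, we obtain~\eqref{e:gadget} by taking first $r$ and then $n$ large. These choices also give the bounds on the girth and on the distances between ports.

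It remains to check connectivity. Under $\oQ_V$ any two ports have covariance $\pm\frac14(q^+-q^-)^2\neq0$. We may assume that $\eta$ is so small that, at some $\lambda\in K$, no two ports are independent in $G$. Then all ports lie in one component. Every component contains a port because $B_n$ is connected, so $G$ is connected.
\end{proof}

\section{Periodic graphs and approximate counting}\label{s:periodic}

We now prove Theorem~\ref{t:periodic}. By enlarging $K_0$ and $K_1$ we may assume that both are nonempty. Let $K=K_0\cup K_1$.

There is an absolute constant $\delta\in(0,1)$ such that approximating $\MaxCut(H)$ to within $\delta|H|$ is NP-hard on simple $4$-regular graphs. Indeed, the corresponding statement holds for cubic graphs $H_0$~\cite{BK}, and the Cartesian product of $H_0$ with an edge has maximum cut $2\MaxCut(H_0)+|H_0|$. Fix an integer $M$ with $M\beta\geq1/\delta$ on $K_1$.

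\subsection{Construction of $S$}

Let $J$ equal $0$ on $K_0$ and a large constant $J_1$ on $K_1$. For eight nodes $x_1,\ldots,x_4,x_1',\ldots,x_4'$, let $F$ be $J(\lambda)$ times the sum of the products of their spins over all pairs. By Proposition~\ref{p:realize}, $F$ is realizable on $K$.
\begin{itemize}
\item Take a connected bipartite circuit which realizes $F$ with small error. Take a second copy in which all signs are reversed and the names $x_i$ and $x_i'$ are exchanged. Glue the two copies along the eight nodes.
\item Give each of the eight nodes $M$ further ports of either sign, and leave these unwired. Exchanging the two copies extends to an involution $\iota$ which reverses all signs, swaps $x_i$ with $x_i'$ and fixes no node.
\item Replace the nodes by graphs from Theorem~\ref{t:gadget}. At $\iota x$ use the graph chosen at $x$ with its sides exchanged, attached so that $\iota$ extends to an automorphism. The result is $S$.
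\item Let $T_i$ list the unwired plus ports of $x_i$, then its unwired minus ports, and then the images of these $2M$ ports under $\iota$ in the same order.
\end{itemize}

As in the proof of Theorem~\ref{t:simulate}, every $H^S$ is $d$-regular with girth at least $g$. The edges between copies of $S$ join ports of equal sign, and they are preserved by applying $\iota$ at both ends. The graph $(\Z^2)^S$ is connected, and reversing the signs at the odd sites shows that it is bipartite.

Let $T=T_1\cup\cdots\cup T_4$ and let $\pi$ be the law of $\sigma_T$ in the hardcore model on $S$. Let $\pi^*$ be the law obtained by sampling the eight spins with weight $e^{2F}$, and then sampling the unwired ports from the corresponding product measures. Choosing first the circuit and then the gadgets accurately enough, we can make $\pi/\pi^*$ as close to $1$ as we like, uniformly on $K$.

On $K_0$ the eight spins are independent, so $\pi^*$ is a product over $T_1,\ldots,T_4$. On $K_1$ we have $\pi^*\to\oQ_T$ uniformly as $J_1\to\infty$, and $\oQ_T$ is bounded away from zero. We may therefore choose $J_1$ and then $S$ so that
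\begin{equation}\label{e:switch}
\pi(\xi)=\begin{cases}R(\xi)\prod_{i=1}^4\pi_i(\xi_{T_i})&\text{if }\lambda\in K_0,\\ R(\xi)\,\oQ_T(\xi)&\text{if }\lambda\in K_1,\end{cases}\qquad|\log R|\leq\frac1{25},
\end{equation}
where the $\pi_i$ are strictly positive.

By Lemma~\ref{l:ops}(a), the hardcore model on $H^S$ reduces to a system on the copies of $T$. It has a factor $\pi$ for each vertex of $H$, together with the constraints from the edges between copies.

\subsection{Fugacities in $K_0$}

Group the $8M$ ports belonging to each edge of $H$ into one variable, which ranges over the assignments satisfying the constraints on that edge. By~\eqref{e:switch} these variables interact only through the factors $R$, and each interacts with six others. Changing one of the six alters the conditional probabilities by a factor between $e^{-4/25}$ and $e^{4/25}$. So it moves the conditional law by at most $\frac4{25}$ in total variation.

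Since $6\cdot\frac4{25}<1$, Dobrushin's condition holds and the Gibbs measure is unique~\cite[Chapter 8]{Georgii}. The same bound holds after any set of variables is fixed. For finite $H$, path coupling~\cite{BD} then shows that the heat-bath dynamics mixes in $O(|H|\log|H|)$ steps under every such conditioning. The standard reduction from counting to sampling~\cite{SJ} gives an FPRAS.

\subsection{Fugacities in $K_1$}

By Lemma~\ref{l:ops}(a) we may introduce a spin $Y_x$ at each $x\in H$, replacing the factor $\pi$ by the factors $R$ and $Q_T^{Y_x}$. Both $\pi$ and $\oQ_T$ are $\iota$-invariant, and hence so is $R$. Also $Q_T^{-s}(\iota\xi)=Q_T^s(\xi)$. If the factors $R$ at both ends of an edge $xy$ are omitted, then summing out the ports of that edge gives
\begin{equation}\label{e:edge}
w^{2M}\exp\big(4M\beta\,\mathbf 1(Y_x\neq Y_y)\big),\qquad w=(1-(q^+)^2)(1-(q^-)^2).
\end{equation}

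We first prove hardness, following~\cite{Sly}. If $H$ has $n$ vertices, then~\eqref{e:switch} and~\eqref{e:edge} show that $Z_{H^S}$ is within a factor $e^{n/25}$ of
\[
Z_S^n\,w^{4Mn}\,2^{-n}\sum_{Y\in\{\pm1\}^H}e^{4M\beta\operatorname{Cut}(Y)}.
\]
Hence
\[
\big|\log Z_{H^S}-n\log(Z_Sw^{4M})-4M\beta\MaxCut(H)\big|\leq n.
\]
Since $M\beta\geq1/\delta$, an FPRAS would approximate $\MaxCut(H)$ to within $\delta n$. This would imply $\mathrm{NP}=\mathrm{RP}$.

Finally we prove non-uniqueness for $H=\Z^2$ by a Peierls argument. Consider the system on a box centred at the origin, with the spins $Y_x$ on the boundary of the box fixed to one of the two chessboard patterns. For a set $D$ of interior sites, let $\partial D$ be its edge boundary, and let $E_D$ be the event that $Y_x=Y_y$ for every $xy\in\partial D$.

Omit the factors $R$ at the endpoints of $\partial D$. There are at most $2|\partial D|$ of them, so this changes probabilities by a factor of at most $e^{4|\partial D|/25}$. Now sum out the ports of the edges in $\partial D$ using~\eqref{e:edge}. At each site of $D$, flip $Y_x$ and apply $\iota$ to the remaining ports. This is a bijection on configurations which preserves all factors except those of the edges in $\partial D$. It multiplies the weight of each configuration in $E_D$ by $e^{4M\beta|\partial D|}$. Since $M\beta\geq1$, we conclude that
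\[
\P(E_D)\leq e^{(4/25-4M\beta)|\partial D|}\leq e^{-3|\partial D|}.
\]

If $Y_0$ disagrees with the boundary pattern, then $E_D$ occurs for the interior $D$ of some dual cycle surrounding the origin. There are at most $\ell3^\ell$ such cycles of length $\ell$. So $Y_0$ disagrees with the pattern with probability at most $\sum_{\ell\geq4}\ell(3e^{-3})^\ell<\frac13$. Letting the box grow along a subsequence, the two patterns give two different Gibbs measures. This completes the proof of Theorem~\ref{t:periodic}.\qed

\end{document}
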